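\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vz}{\bm{z}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Optimality and Sharp Stability of\\ Maximum Manifold Capacity Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Manifold Capacity Representations (MMCR) trains a network by maximizing the nuclear norm of a $P\times D$ matrix of view-averaged embeddings. Schaeffer et al.\ (2024) showed that invariant, uniformly distributed embeddings are approximately optimal when the batch size $P$ and the dimension $D$ are far apart. We prove that such embeddings are exactly optimal in expectation for all $P,D\ge2$, and that up to signs they are the only optima. We then prove a sharp stability estimate: the excess loss controls both the failure of invariance and the squared distance from uniformity in the Sobolev norm of order $-\max(P,D)/2$, and this order cannot be improved. We also evaluate the optimal percent error to within $O(1/\max(P,D))$, uniformly over all shapes. Two consequences follow. First, for fixed $P$ and $D$, an excess loss of $\varepsilon$ guarantees $\frac{D-1}{\max(P,D)}\log\frac1\varepsilon$ nats of mutual information between views, and no more, up to an additive constant. Second, the optimal percent error is strictly unimodal in each of $P$ and $D$, with its peak exactly at $P=D$.
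\end{abstract}

\section{Introduction}

In Multi-View Self-Supervised Learning (MVSSL), a network sees several random transformations of each datum and is trained to embed them consistently without collapsing. A basic question about any MVSSL loss is which distributions of embeddings minimize it. For the contrastive loss with infinitely many negative samples, the answer is alignment of views together with uniformity on the hypersphere \citep{wang2020}. Similar answers are known for losses built from pairwise kernels \citep{zheng2023,koromilas2024}.

Maximum Manifold Capacity Representations (MMCR), introduced by Yerxa et al.\ \citep{yerxa2023}, uses a loss that couples all $P$ data in a batch through a nuclear norm. The main theorem of Schaeffer et al.\ \citep[Theorem 3.5]{schaeffer2024} states that aligned and uniform embeddings in $\R^D$ come within a factor $1-O(\min(P,D)/\max(P,D))$ of a deterministic upper bound on this norm, with high probability. That theorem leaves three gaps. It gives no optimality when $P$ and $D$ are comparable, as they often are in practice. It has no converse, and its proof applies equally to embeddings spread over the vertices of a cube. Finally, it does not describe networks whose loss is close to optimal. We close these gaps with the following results.

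\begin{enumerate}
\item We find all minimizers of the expected MMCR loss at every batch size and dimension. They are the networks that are invariant across views and uniform up to sign (Theorem~\ref{thm:main}).
\item We show that the excess loss dominates an invariance error plus a squared Sobolev distance from uniformity, of order $-\max(P,D)/2$. For bounded densities the reverse inequality holds as well, so the order is sharp (Theorem~\ref{thm:main}).
\item We replace the unspecified constant in the theorem of \citep{schaeffer2024} by an explicit function, with relative error $O(1/\min(P,D))$ (Theorem~\ref{thm:value}).
\item We determine, up to an additive constant, how much mutual information between views a given excess loss guarantees (Theorem~\ref{thm:info}).
\item We prove that the double descent-like peak at $P=D$, predicted and observed in \citep{schaeffer2024}, is an exact property of the optimal loss at every finite size (Theorem~\ref{thm:descent}).
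\end{enumerate}
Section~\ref{sec:related} compares these results with the closest work in potential theory and random matrix theory.

\section{Preliminaries}

\subsection{Multi-View Self-Supervised Learning}

Fix integers $P,D,K\ge2$ and put
\[
m=\min(P,D),\qquad M=\max(P,D).
\]
A \emph{network} is any measurable map $f_\theta$ from the data space to the unit sphere $\Sph\subset\R^D$. We draw a datum at random, apply $K$ i.i.d.\ random transformations to it, and embed the results to obtain $\vz^{(1)},\dots,\vz^{(K)}\in\Sph$. A \emph{batch} consists of $P$ independent repetitions of this experiment. Neither the data distribution nor the architecture is restricted, so every distribution on $\Sph$ can arise from a network whose views agree.

We write $\omega$ for the uniform probability measure on $\Sph$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $P$ and $D$. Constants in $O(\cdot)$ are absolute.

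\subsection{Maximum Manifold Capacity Representations}

The \emph{center} of a datum is $\vc=\frac1K\sum_k\vz^{(k)}$. The centers $\vc_1,\dots,\vc_P$ of a batch are the rows of a matrix $C$, and the loss is
\[
\mathcal L_{MMCR}=-\|C\|_*=-\Tr\Big(\sum_p\vc_p\vc_p^T\Big)^{1/2}.
\]
Since $\|C\|_*\le\sqrt{Pm}$, the \emph{pretraining percent error} $\Err(C)=1-\|C\|_*/\sqrt{Pm}$ of \citep{schaeffer2024} lies in $[0,1]$.

For a probability measure $\rho$ on the closed unit ball, let $F(\rho)$ be the expected nuclear norm of a matrix with $P$ independent rows drawn from $\rho$. Throughout, $U$ is such a matrix for $\rho=\omega$, and
\[
N(P,D)=\E\|U\|_*,\qquad e(P,D)=\E\,\Err(U),\qquad \Delta=N(P,D)-\E\|C\|_*.
\]
We call $\Delta$ the \emph{excess loss} of the network. That $\Delta\ge0$ is part of what we prove.

We use two standard facts. On positive semidefinite matrices, $S\mapsto\Tr S^{1/2}$ is increasing and strictly concave \citep{carlen2010}. Also, the scalar identity $\int_0^\infty\log(1+s/u^2)\,du=\pi\sqrt s$ gives
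\begin{equation}\label{eq:logdet}
\Tr S^{1/2}=\frac1\pi\int_0^\infty\log\det(I+S/u^2)\,du.
\end{equation}

\section{A Finite-Batch Analysis of Maximum Manifold Capacity Representations}

This section identifies the minimizers of the expected loss, the growth of the loss away from them, and its minimum value. We start with quantitative versions of the two properties studied in \citep{wang2020,schaeffer2024}.

\begin{definition}[Reconstruction Error]
The \emph{reconstruction error} of a network is
\[
\Rec=1-\E\|\vc\|^2=\frac{K-1}{2K}\,\E\|\vz^{(1)}-\vz^{(2)}\|^2.
\]
The network has \emph{perfect reconstruction} if $\Rec=0$, that is, if its views agree almost surely.
\end{definition}

Flipping the sign of a row does not change $\|C\|_*$, so the loss can detect uniformity only up to sign. Let $\hat\vc=\vc/\|\vc\|$, with $\hat\vc=\vz^{(1)}$ if $\vc=0$. Let $\mu$ be the law of $\hat\vc$, and let $\bar\mu$ be the average of the laws of $\hat\vc$ and $-\hat\vc$.

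\begin{definition}[Uniformity Error]
Let $(Y_{\ell,r})_r$ be a real $L^2(\omega)$-orthonormal basis of the spherical harmonics of degree $\ell$. The \emph{uniformity error} is
\[
\Unif=\Unif(\mu)=\sum_{n\ge1}n^{-M}a_n(\mu),\qquad a_n(\mu)=\sum_r\Big(\int Y_{2n,r}\,d\mu\Big)^2.
\]
The network is \emph{uniform up to sign} if $\Unif=0$, or equivalently $\bar\mu=\omega$.
\end{definition}

Thus $\Unif(\mu)=\Unif(\bar\mu)$, and this quantity is equivalent to the squared norm of $\bar\mu-\omega$ in the Sobolev space $H^{-M/2}(\Sph)$.

We first show that any two rows repel each other, whatever the other rows are. For a positive semidefinite $D\times D$ matrix $A$ and a finite signed measure $\nu$ on the unit ball, define
\[
Q_A(\nu)=-\iint\Tr(A+xx^T+yy^T)^{1/2}\,d\nu(x)\,d\nu(y).
\]

\begin{proposition}\label{prop:kernel}
If $\nu$ has total mass zero, then $Q_A(\nu)\ge0$.
\end{proposition}

\begin{proof}
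Fix $u>0$. Put $B=(u^2I+A)^{-1}$ and $\tilde x=B^{1/2}x/\sqrt{1+x^TBx}$, so that $\|\tilde x\|^2\le1/(1+u^2)$. The determinant formula for a rank-two update gives
\[
\det\Big(I+\frac{A+xx^T+yy^T}{u^2}\Big)=\det\Big(I+\frac A{u^2}\Big)(1+x^TBx)(1+y^TBy)\big(1-(\tilde x^T\tilde y)^2\big).
\]
Take logarithms and integrate against $\nu\otimes\nu$. The first three factors contribute zero, because $\nu$ has mass zero. The last contributes
\[
-\sum_{j\ge1}\frac1j\Big\|\int\tilde x^{\otimes2j}\,d\nu(x)\Big\|^2\le0.
\]
Now integrate over $u$ using \eqref{eq:logdet}. Fubini's theorem applies because the integrand in \eqref{eq:logdet} is nonnegative and its integral is bounded in $x,y$.
\end{proof}

The passage from such a two-point inequality to the whole batch is the convexity principle of Bilyk et al.\ \citep{bilyk2022}. We need it with an exact remainder.

\begin{proposition}\label{prop:taylor}
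Let $\rho$ be a probability measure on the unit ball, let $\rho_0$ be its average over the orthogonal group, and let $\rho_s=(1-s)\rho_0+s\rho$. Then
\begin{equation}\label{eq:taylor}
F(\rho_0)-F(\rho)=P(P-1)\int_0^1(1-s)\,\E_{\rho_s}Q_A(\rho-\rho_0)\,ds,
\end{equation}
where $\E_{\rho_s}$ averages over $A=\sum_{p=1}^{P-2}x_px_p^T$ with independent $x_p\sim\rho_s$. Consequently,
\begin{equation}\label{eq:upper}
F(\rho)\le\Big(\int\|x\|^2d\rho\Big)^{1/2}N(P,D).
\end{equation}
\end{proposition}

\begin{proof}
The function $g(s)=F(\rho_s)$ is a polynomial. By symmetry in the rows, $g'(0)=P\int\varphi\,d(\rho-\rho_0)$, where $\varphi(x)$ is the expected nuclear norm when one row is $x$ and the others are drawn from $\rho_0$. This function depends only on $\|x\|$, which has the same law under $\rho$ and $\rho_0$. Hence $g'(0)=0$. Likewise $g''(s)=-P(P-1)\E_{\rho_s}Q_A(\rho-\rho_0)$, and Taylor's formula gives \eqref{eq:taylor}.

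By Proposition~\ref{prop:kernel}, $F(\rho)\le F(\rho_0)$. Rows drawn from $\rho_0$ have the form $r_py_p$, with $y_p\sim\omega$ independent of the radii $r_p$. Jensen's inequality in the variables $r_p^2$, applied to $\Tr(\sum_pr_p^2y_py_p^T)^{1/2}$, gives \eqref{eq:upper}.
\end{proof}

The next proposition measures the strength of the repulsion at every frequency. It is our main technical step.

\begin{proposition}\label{prop:spectrum}
For every probability measure $\mu$ on $\Sph$, we have $\E_\omega Q_A(\mu-\omega)\asymp\Unif(\mu)$.
\end{proposition}

The proof is in Appendix~\ref{app:spectrum}; the exponent can be understood as follows. When $P\le D$, two rows at a small angle $\vartheta$ create a singular value of order $\vartheta$, so their interaction has a corner at $\vartheta=0$. When $P>D$, the other rows usually fill in the missing direction. They fail to do so at scale $\vartheta$ with probability about $\vartheta^{P-D}$. In both cases the averaged interaction has a singularity of order $1+M-D$. On a sphere of dimension $D-1$, this corresponds to harmonic coefficients of size $n^{-M}$.

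\begin{theorem}[Exact optimality and sharp stability]\label{thm:main}
For all $P,D,K\ge2$ and every network:
\begin{enumerate}
\item[(a)] $\E\|C\|_*\le\sqrt{1-\Rec}\;N(P,D)$. In particular, $\Delta\ge0$.
\item[(b)] $\Delta\gtrsim\Rec+\Unif$.
\item[(c)] If $\bar\mu\le L\omega$ for a number $L\geq 1$, then $\Delta\lesssim\Rec+L^{P-2}\,\Unif$.
\end{enumerate}
Hence the minimum of $\E\mathcal L_{MMCR}$ is $-N(P,D)$, and a network attains it if and only if it has perfect reconstruction and is uniform up to sign.
\end{theorem}

\begin{proof}
Part (a) is \eqref{eq:upper} for the law of $\vc$. It implies $\Delta\ge N(P,D)\,\Rec/2$.

Replacing each $\vc_p$ by $\hat\vc_p$ cannot decrease the nuclear norm, since $\vc_p\vc_p^T\preceq\hat\vc_p\hat\vc_p^T$. By the triangle inequality, it increases the norm by at most $\sum_p(1-\|\vc_p\|)\le\sum_p(1-\|\vc_p\|^2)$. As $F(\mu)=F(\bar\mu)$, we get
\[
F(\omega)-F(\bar\mu)\le\Delta\le F(\omega)-F(\bar\mu)+P\,\Rec.
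\]
Apply \eqref{eq:taylor} with $\rho=\bar\mu$, so that $\rho_0=\omega$. Since $Q_A(\bar\mu-\omega)\ge0$ and $\rho_s\ge(1-s)\omega$,
\[
F(\omega)-F(\bar\mu)\ge P(P-1)\int_0^1(1-s)^{P-1}ds\;\E_\omega Q_A(\bar\mu-\omega)=(P-1)\,\E_\omega Q_A(\bar\mu-\omega).
\]
If $\bar\mu\le L\omega$, then $\rho_s\le L\omega$, and the same formula gives
\[
F(\omega)-F(\bar\mu)\le\binom P2L^{P-2}\,\E_\omega Q_A(\bar\mu-\omega).
\]
Proposition~\ref{prop:spectrum} now yields (b) and (c). The last claim follows from (a), (b), and (c) with $L=1$.
\end{proof}

The weights $n^{-M}$ are optimal at every frequency. Indeed, under perfect reconstruction, the density $1+\eta Y_{2n,r}$ with $\|\eta Y_{2n,r}\|_\infty\le1$ has $\Delta\asymp\eta^2n^{-M}$ by (b) and (c).

It remains to evaluate the minimum. For $0<\gamma\le1$, let $\pi_\gamma$ be the Marchenko--Pastur law \citep{mp1967}, with density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\gamma x)$ between $x_\pm=(1\pm\sqrt\gamma)^2$. It has mean $1$ and variance $\gamma$. Define
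\[
\psi(\gamma)=1-\int\sqrt x\,d\pi_\gamma(x)=\frac12\int\frac{(x-1)^2}{(1+\sqrt x)^2}\,d\pi_\gamma(x).
\]
The second expression shows that $\gamma/18\le\psi(\gamma)\le\gamma/2$, and that $\psi(\gamma)\sim\gamma/8$ as $\gamma\to0$. The first gives $\psi(1)=1-8/(3\pi)\approx0.151$.

\begin{theorem}[The optimal percent error]\label{thm:value}
Uniformly in $P,D\ge2$,
\[
e(P,D)=\psi(m/M)+O(1/M).
\]
Moreover, for every $t>0$:
\begin{enumerate}
\item[(a)] Every minimizer satisfies $\big|\sqrt{\Err(C)/\psi(m/M)}-1\big|=O\big((1+t)/m\big)$ with probability at least $1-2\exp(-t^2)$.
\item[(b)] Every network satisfies $\Err(C)\ge e(P,D)-t/\sqrt{2m}$ with probability at least $1-\exp(-t^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:value}. Taking $t=m$ in (a) recovers the estimate $\Err(C)=O(m/M)$ of \citep{schaeffer2024}, with failure probability $2\exp(-m^2)$ in place of $2\exp(-m)$.

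The error $O(1/M)$ cannot be improved uniformly. Two unit rows with inner product $s$ have nuclear norm $\sqrt{1+s}+\sqrt{1-s}=2-s^2/4+O(s^4)$. Hence $e(2,D)\sim1/(8D)$, whereas $\psi(2/D)\sim1/(4D)$.

\section{Information Theoretic Guarantees of Maximum Manifold Capacity Representations}

Schaeffer et al.\ \citep{schaeffer2024} observed that perfect reconstruction and perfect uniformity maximize a lower bound on the mutual information between views, consisting of a reconstruction term and an entropy term. Theorem~\ref{thm:main} allows us to argue in the other direction, starting from the loss.

Every minimizer has perfect reconstruction and satisfies $\mu\le2\bar\mu=2\omega$. Its differential entropy is therefore within $\log2$ of the maximum. The uniform distribution on a hemisphere is a minimizer that loses exactly $\log 2$. For approximate minimizers, we obtain the exact rate at which loss is converted into information.

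\begin{theorem}\label{thm:info}
There is a constant $\kappa=\kappa(P,D)$ such that the following hold for all $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] Every network with $\Delta\le\varepsilon$ satisfies
\[
I[\vz^{(1)};\vz^{(2)}]\ge\frac{D-1}{\max(P,D)}\log\frac1\varepsilon-\kappa.
\]
\item[(b)] Some probability measure on at most $\exp(\kappa)\,\varepsilon^{-(D-1)/M}$ points of $\Sph$ has $F\ge N(P,D)-\varepsilon$. A network with perfect reconstruction and this embedding distribution has $\Delta\le\varepsilon$ and
\[
I[\vz^{(1)};\vz^{(2)}]\le\frac{D-1}{\max(P,D)}\log\frac1\varepsilon+\kappa.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:info}. The idea is that an excess loss $\varepsilon$ resolves the sphere down to the length $h=\varepsilon^{1/M}$. Above that length, the embeddings must be spread out and the views must agree. Below it, the distribution can be replaced by a bounded number of points in each cell.

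A network with at most $n$ distinct outputs has mutual information at most $\log n$. The theorem therefore also gives a scaling law: the smallest excess loss achievable with $n$ outputs is $\asymp n^{-\max(P,D)/(D-1)}$.

\section{Exact Double Descent in Maximum Manifold Capacity Representations}

By Theorem~\ref{thm:main}, $e(P,D)$ is the smallest expected percent error of any network. Theorem~\ref{thm:value} shows that it peaks near $P=D$, at a height tending to about $15.1\%$. That estimate is too coarse to compare neighboring values of $P$ or $D$, so we argue directly.

\begin{theorem}\label{thm:descent}
For fixed $D\geq 2$, the error $e(P,D)$ is strictly increasing in $P$ on $2\le P\le D$ and strictly decreasing on $P\ge D$. For fixed $P\geq 2$, it is strictly increasing in $D$ on $2\le D\le P$ and strictly decreasing on $D\ge P$.
\end{theorem}

\begin{proof}
We have $e=1-N/P$ for $P\le D$ and $e=1-N/\sqrt{PD}$ for $P\ge D$. It therefore suffices to show that
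\begin{equation}\label{eq:ratios}
\sqrt{\frac P{P-1}}<\frac{N(P,D)}{N(P-1,D)}<\frac P{P-1}\quad(P\ge3),\qquad
1<\frac{N(P,D)}{N(P,D-1)}<\sqrt{\frac D{D-1}}\quad(D\ge3).
\end{equation}

\emph{Lower bounds.} Let $y_p$ be the rows of $U$. The matrix $U^TU/P$ is the average of the $P$ matrices $(U^TU-y_py_p^T)/(P-1)$, which are almost surely distinct. Strict concavity of $\Tr S^{1/2}$ gives the first lower bound. The uniform distribution on an equator of $\Sph$ has $F=N(P,D-1)$ and is not uniform up to sign. Theorem~\ref{thm:main} gives the second.

\emph{Upper bounds.} We use a matrix form of Han's inequality \citep{han1978}. Let $S$ be an $n\times n$ positive semidefinite matrix that is not diagonal, and let the subscript $-i$ denote deletion of row and column $i$. Then $S_{-i}=((S^{1/2})_{-i})^2+v_iv_i^T$, where $v_i$ is the off-diagonal part of column $i$ of $S^{1/2}$. Hence $\Tr[(S_{-i})^{1/2}]\ge\Tr[(S^{1/2})_{-i}]$, strictly if $v_i\ne0$. Summing over $i$,
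\[
\sum_{i=1}^n\Tr\big[(S_{-i})^{1/2}\big]>(n-1)\Tr S^{1/2}.
\]
Almost surely neither $UU^T$ nor $U^TU$ is diagonal. Taking $S=UU^T$ gives $P\,N(P-1,D)>(P-1)N(P,D)$.

For $S=U^TU$, note that deleting a column of $U$ leaves i.i.d.\ rows in the unit ball of $\R^{D-1}$ with mean squared norm $(D-1)/D$. By \eqref{eq:upper} in dimension $D-1$,
\[
D\sqrt{(D-1)/D}\;N(P,D-1)>(D-1)N(P,D).\qedhere
\]
\end{proof}

The inequalities \eqref{eq:ratios} hold on both sides of the threshold. The change of direction at $P=D$ thus comes from the minimum in the normalization $\sqrt{P\min(P,D)}$.

\section{Relationship to Energy Minimization and Random Matrix Theory}\label{sec:related}

For $P=2$ and unit rows, the nuclear norm is $(\|x+y\|+\|x-y\|)/\sqrt2$. In this case optimality of $\omega$ follows from Bj\"orck's theorem on distance energies \citep{bjorck1956}, and the link with $H^{-D/2}$ is also known \citep{brauchart2014}.

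For energies with more inputs, Bilyk et al.\ \citep[Corollary 3.7 and Theorem 5.1]{bilyk2022} proved that $\omega$ is a minimizer whenever a rotation-invariant kernel is conditionally positive definite in two inputs with the others frozen. They and the sequel \citep{bilyk2023} also studied geometric kernels such as squared volumes. Proposition~\ref{prop:kernel} places the MMCR loss in their class. We are not aware of an earlier proof of this fact, of the equality cases, or of the stability order $\max(P,D)/2$ for $P\ge3$.

In self-supervised learning, Sepanj et al.\ \citep{sepanj2026} recently analyzed a ridge variant of MMCR on a single, freely chosen batch. Its optima are orthonormal systems and unit-norm tight frames, and they bound alignment and rank in terms of the loss. Our question concerns one network serving independently sampled batches. There the loss determines the entire distribution up to sign, which second moments alone cannot do.

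The Marchenko--Pastur limit of the normalized nuclear norm is classical. Montanaro \citep{montanaro2007} used it, with concentration of measure, to study random quantum states. For Gaussian matrices, recent papers establish monotonicity of the average singular value as both dimensions grow together, and give fine estimates in the square complex case \citep{hutnik2026,baslingker2026,abreu2026}. We claim no novelty for the function $\psi$ or for the Gaussian resolvent method \citep{pastur2011} used in Appendix~\ref{app:value}. Theorem~\ref{thm:value} adds a uniform error bound for unit rows and shows that no other row distribution does better. Theorem~\ref{thm:descent} also concerns unit rows, and varies one dimension at a time.

\section{Discussion}

Invariance and uniformity up to sign are necessary and sufficient for minimizing the expected MMCR loss. The minimizers do not depend on the batch size, but the sensitivity of the loss does. Once $P$ exceeds $D$, each further datum in the batch weakens the penalty on frequency $n$ by another power of $n$. Correspondingly, a small excess loss certifies less information at large batch sizes.

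Our results have three limitations. First, they assume independent data within a batch and a network that embeds each view separately, and a restricted architecture may be unable to reach the optimum. Second, the constants in Theorem~\ref{thm:main}(b,c) and Theorem~\ref{thm:info} depend on $P$ and $D$, and we have not optimized them. The characterization of minimizers, Theorem~\ref{thm:main}(a), and Theorems~\ref{thm:value} and~\ref{thm:descent} involve no such constants. Third, we do not know whether the density bound in Theorem~\ref{thm:main}(c) can be removed.

\appendix

\section{Proof of Proposition~\ref{prop:spectrum}}\label{app:spectrum}

Put $q=M-D=\max(P-D,0)$. We begin with a small-ball estimate, which is used again in Appendix~\ref{app:info}.

\begin{proposition}\label{prop:smallball}
Let $X$ have $n\le P$ independent rows drawn from $\omega$. Let $d(X)$ be the distance from one specified column to the span of $l$ other specified columns. Then $\Prob(d(X)\le s)\lesssim s^{\max(n-l,0)}$ for all $s>0$.
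\end{proposition}

\begin{proof}
We may assume $n>l$. Write a standard Gaussian $n\times D$ matrix as $G=RX$, where the diagonal matrix $R$ of row norms is independent of $X$. Then $d(G)\le\|R\|\,d(X)$, and $d(G)$ has the $\chi$ distribution with $n-l$ degrees of freedom. Thus
\[
\Prob(\|R\|\le1)\,\Prob(d(X)\le s)\le\Prob(d(G)\le s)\lesssim s^{n-l},
\]
and the first factor is a positive constant.
\end{proof}

For the rest of this appendix, $X$ has $P-2$ uniform rows and $A=X^TX$. If $P=2$, then $X$ is empty, $A=0$, and conditions on the rows of $X$ are vacuous.

\paragraph{Step 1: a power series for the averaged kernel.}
For unit vectors with $x^Ty=t$, the matrix $xx^T+yy^T$ has eigenvalues $1+t,1-t,0,\dots,0$. The law of $A$ is orthogonally invariant, so
\[
\E\Tr(A+xx^T+yy^T)^{1/2}=k(t):=\E\Tr\big(A+(1+t)e_1e_1^T+(1-t)e_2e_2^T\big)^{1/2},
\]
where $e_1,e_2$ are coordinate vectors. For $u>0$ and $t\in\R$, let
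\[
\Sigma(t)=u^2I+A+(1+t)e_1e_1^T+(1-t)e_2e_2^T.
\]
The matrix $\Sigma(0)^{-1/2}(e_1e_1^T-e_2e_2^T)\Sigma(0)^{-1/2}$ has exactly two nonzero eigenvalues, of opposite signs. Call them $-1/\tau$ and $1/\tau'$, with $\tau,\tau'>0$. Then
\[
\det\Sigma(t)=\det\Sigma(0)\,(1-t/\tau)(1+t/\tau'),
\]
and $\Sigma(t)$ is positive definite exactly for $-\tau'<t<\tau$. In particular $\tau,\tau'\ge1+u^2$.

Swapping the first two coordinates shows that $\tau$ and $\tau'$ have the same law. For $|t|\le1$, the expectation of $\log(\det\Sigma(t)/\det\Sigma(0))$ is therefore $\E\log(1-t^2/\tau^2)$. By \eqref{eq:logdet} and Tonelli's theorem,
\begin{equation}\label{eq:series}
k(t)=k(0)-\sum_{j\ge1}b_jt^{2j},\qquad b_j=\frac1{\pi j}\int_0^\infty\E\,\tau^{-2j}\,du.
\end{equation}
Setting $t=1$ shows that $\sum_jb_j<\infty$, so the series converges uniformly on $[-1,1]$.

\paragraph{Step 2: the distribution of $\tau$ near $1$.}
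We claim that
\begin{equation}\label{eq:volume}
J(\delta):=\int_0^\infty\Prob(\tau\le1+\delta)\,du\asymp\delta^{(1+q)/2}\qquad(0<\delta\le1).
\end{equation}
The event $\tau\le1+\delta$ says that $v^T\Sigma(1+\delta)v\le0$ for some $v\neq0$. Such a vector has $v_2\ne0$. The event is thus equivalent to the existence of $v$ with
\begin{equation}\label{eq:witness}
v_2=1,\qquad u^2\|v\|^2+\|Xv\|^2+(2+\delta)v_1^2\le\delta.
\end{equation}
Let $d(X)=\min\{\|Xv\|:v_1=0,\ v_2=1\}$. This is the distance from column $2$ to the span of columns $3,\dots,D$.

If \eqref{eq:witness} holds, then $u$, $|v_1|$ and $\|Xv\|$ are all at most $\sqrt\delta$. Since $\|Xe_1\|\le\sqrt P$, it follows that $d(X)\le(1+\sqrt P)\sqrt\delta$. Proposition~\ref{prop:smallball} with $n=P-2$ and $l=D-2$ gives the upper bound in \eqref{eq:volume}.

For the lower bound, write $G=RX$ as above, and let $v^*$ be the minimizer of least norm in the definition of $d(G)$. It is a function of columns $3,\dots,D$ of $G$ and of the projection of column $2$ onto their span. Conditionally on these, $d(G)$ has the $\chi$ distribution with $q$ degrees of freedom, meaning $d(G)=0$ if $q=0$. Hence $v^*$, $d(G)$ and the first column of $G$ are independent.

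Choose $\Lambda=\Lambda(P,D)$ with $\Prob(\|v^*\|\le\Lambda)\ge1/2$. The event
\[
\|v^*\|\le\Lambda,\qquad d(G)^2\le\delta/2,\qquad|G_{p1}|\ge1\text{ for all }p
\]
has probability $\gtrsim\delta^{q/2}$. On this event all row norms of $G$ are at least $1$, so $\|Xv^*\|\le\|Gv^*\|=d(G)$. Therefore $v^*$ satisfies \eqref{eq:witness} whenever $u^2\le\delta/(2\Lambda^2)$. This proves \eqref{eq:volume}.

\paragraph{Step 3: the size of the coefficients.}
Restricting to $\tau\le1+1/j$ in \eqref{eq:series} gives $\pi jb_j\ge\exp(-2)J(1/j)$. For an upper bound, split $1<\tau\le2$ into $j$ intervals of length $1/j$, and use $(1+x)^{-2j}\le\exp(-jx)$ for $0\le x\le1$. On $\tau>2$, use $\tau^{-2j}\le4^{1-j}\tau^{-2}$. This gives
\[
\pi jb_j\le\sum_{i=1}^j\exp(1-i)\,J(i/j)+4^{1-j}\pi b_1.
\]
Together with \eqref{eq:volume}, these bounds show that
\begin{equation}\label{eq:bj}
b_j\asymp j^{-1-(1+q)/2}.
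\end{equation}

\paragraph{Step 4: passing to spherical harmonics.}
The Funk--Hecke formula \citep{daixu2013}, applied to $t^{2j}$, gives the classical expansion
\begin{equation}\label{eq:funk}
(x^Ty)^{2j}=\sum_{n=0}^j\lambda_{j,n}\sum_rY_{2n,r}(x)Y_{2n,r}(y),\qquad
\lambda_{j,n}=\frac{\Gamma(\frac D2)\Gamma(j+\frac12)}{\sqrt\pi\,\Gamma(j+\frac D2)}\prod_{i=0}^{n-1}\frac{j-i}{j+i+\frac D2}.
\end{equation}
The $i$-th factor of the product is $1-\frac{2i+D/2}{j+i+D/2}$. The denominators lie between $j$ and $Dj$, and the numerators $2i+D/2$ sum to a number between $n^2$ and $Dn^2/2$. Consequently,
\begin{equation}\label{eq:lambda}
\lambda_{j,0}\asymp j^{-(D-1)/2},\qquad1-\frac{Dn^2}{2j}\le\frac{\lambda_{j,n}}{\lambda_{j,0}}\le\exp\Big(-\frac{n^2}{Dj}\Big).
\end{equation}
By \eqref{eq:series} and \eqref{eq:funk},
\[
\E_\omega Q_A(\mu-\omega)=\sum_{n\ge1}\beta_na_n(\mu),\qquad\beta_n=\sum_{j\ge n}b_j\lambda_{j,n},
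\]
where all terms are nonnegative. By \eqref{eq:bj} and $q+D=M$, we have $b_j\lambda_{j,0}\asymp j^{-1-M/2}$. The terms with $j\ge Dn^2$ give $\beta_n\gtrsim n^{-M}$. Using $\exp(-n^2/(Dj))\lesssim\min\{1,(j/n^2)^{1+M/2}\}$, we also get
\[
\beta_n\lesssim\sum_{j\le n^2}n^{-2-M}+\sum_{j>n^2}j^{-1-M/2}\lesssim n^{-M}.
\]
Thus $\beta_n\asymp n^{-M}$, as required. \qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

Write $\gamma=m/M$, $\psi=\psi(\gamma)$ and $N=N(P,D)$.

\paragraph{Step 1: Gaussian matrices.}
Let $G$ be an $M\times m$ standard Gaussian matrix. We show that
\begin{equation}\label{eq:gauss}
\epsilon_G:=\big|\E\|G\|_*-m\sqrt M(1-\psi)\big|=O(m/\sqrt M).
\end{equation}
For $\lambda>0$, put $W=G^TG$, $B=(W+\lambda I)^{-1}$, $T=\Tr B$ and $\bar T=\E T$. Gaussian integration by parts in $\Tr WB=\sum_{a,i}G_{ai}(GB)_{ai}$ gives
\[
\E\Tr WB=\E\big[MT-T\Tr WB-\Tr WB^2\big].
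\]
Since $\Tr WB=m-\lambda T$, this reads
\[
\lambda\bar T^2+(M-m+\lambda)\bar T-m=\xi,\qquad\xi:=\E\Tr WB^2-\lambda\operatorname{Var}T.
\]
The gradient of $T$ in $G$ is $-2GB^2$, so the Gaussian Poincar\'e inequality gives
\[
|\xi|\le\E\Tr WB^2+4\lambda\,\E\Tr WB^4.
\]
The quadratic equation for the Stieltjes transform of $\pi_\gamma$ says that $T_0=m\int(Mx+\lambda)^{-1}d\pi_\gamma(x)$ satisfies $\lambda T_0^2+(M-m+\lambda)T_0=m$. Subtracting the two equations, and using $\sqrt w=\frac1\pi\int_0^\infty\frac w{w+\lambda}\lambda^{-1/2}d\lambda$, we obtain
\[
|\bar T-T_0|=\frac{|\xi|}{\lambda(\bar T+T_0+1)+M-m},\qquad
\epsilon_G\le\frac1\pi\int_0^\infty\lambda^{1/2}|\bar T-T_0|\,d\lambda.
\]
\begin{itemize}
\item \textbf{If $M\ge2m$}, then $|\bar T-T_0|\le2|\xi|/M$. The inverse Wishart mean gives $\E\Tr W^{-1}=m/(M-m-1)\le4m/M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:inverse}
\E\Tr W^{-1/2}\le2m/\sqrt M,\qquad\E\Tr W^{1/2}\le m\sqrt M.
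\end{equation}
We have $\int_0^\infty\frac{\lambda^{1/2}w}{(w+\lambda)^2}d\lambda=\frac\pi2w^{1/2}$ and $\int_0^\infty\frac{\lambda^{3/2}w}{(w+\lambda)^4}d\lambda=\frac\pi{16}w^{-1/2}$. Hence
\[
\epsilon_G\le\frac1M\Big(\E\Tr W^{1/2}+\frac12\E\Tr W^{-1/2}\Big)\le\frac{2m}{\sqrt M}.
\]
\item \textbf{If $M<2m$}, we use $|\xi|\le(1+4/\lambda)\E\Tr WB^2$ and $\E\Tr WB^2\le\min(\bar T,mM/\lambda^2)$. These give
\[
\lambda|\bar T-T_0|\le(1+4/\lambda)\min(1,2m^2/\lambda^2).
\]
Also $\lambda|\bar T-T_0|\le m$, because $\lambda\bar T$ and $\lambda T_0$ lie in $[0,m]$. Therefore
\[
\pi\epsilon_G\le\int_0^{1/m}\frac{m\,d\lambda}{\sqrt\lambda}+\int_{1/m}^m\Big(1+\frac4\lambda\Big)\frac{d\lambda}{\sqrt\lambda}+\int_m^\infty\frac{6m^2d\lambda}{\lambda^{5/2}}\le16\sqrt m.
\]
\end{itemize}
Both cases give \eqref{eq:gauss}.

\paragraph{Step 2: unit rows.}
Let $y_p$ be the rows of $U$. Let $w_p\sim\chi^2_D/D$ be independent of each other and of $U$; they have mean $1$ and variance $2/D$. The matrix with rows $\sqrt{Dw_p}\,y_p$ is standard Gaussian. Put
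\[
S=\sum_py_py_p^T,\qquad\tilde S=\sum_pw_py_py_p^T,\qquad\tilde N=\E\Tr\tilde S^{1/2}.
\]
Since $m\sqrt{M/D}=\sqrt{Pm}$, Step 1 gives $\tilde N/\sqrt{Pm}=1-\psi+O(1/M)$. Concavity gives $\tilde N\le N$. For the other direction, we use
\begin{equation}\label{eq:parabola}
\sqrt b\ge\sqrt a+\frac{b-a}{2\sqrt a}-\frac{(b-a)^2}{2a^{3/2}}\qquad(a>0,\ b\ge0),
\end{equation}
a bound that also appears in \citep{montanaro2007}. It holds because the tangent line exceeds $\sqrt b$ by $(b-a)^2/(2\sqrt a(\sqrt a+\sqrt b)^2)$.
\begin{itemize}
\item \textbf{If $P<2D$}, convexity of the nuclear norm and \eqref{eq:parabola} with $a=1$ give $\tilde N\ge(\E\sqrt{w_1})N\ge(1-1/D)N$. Thus $N-\tilde N\le2\sqrt{Pm}/M$.
\item \textbf{If $P\ge2D$}, apply \eqref{eq:parabola} to each eigenvalue $a$ of $S$ and $b$ of $\tilde S$. Sum with weights equal to the squared inner products of the corresponding eigenvectors, as in Klein's inequality \citep{carlen2010}. The result is
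\[
\Tr\tilde S^{1/2}\ge\Tr S^{1/2}+\tfrac12\Tr\big[S^{-1/2}(\tilde S-S)\big]-\tfrac12\Tr\big[S^{-3/2}(\tilde S-S)^2\big].
\]
Given $U$, the matrix $\tilde S-S$ has mean zero and its square has mean $2S/D$. So $N-\tilde N\le D^{-1}\E\Tr S^{-1/2}$. Convexity of $S\mapsto\Tr S^{-1/2}$ and \eqref{eq:inverse} give
\[
\E\Tr S^{-1/2}\le\E\Tr\tilde S^{-1/2}\le2D\sqrt{D/P}.
\]
Again $N-\tilde N\le2\sqrt{Pm}/M$.
\end{itemize}
This proves $e(P,D)=\psi+O(1/M)$.

\paragraph{Step 3: concentration.}
For a minimizer, multiplying the rows of $C$ by independent random signs produces a copy of $U$ with the same singular values. It thus suffices to prove (a) for $U$.

The measure $\omega$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le\frac2{D-1}\int\|\nabla g\|^2d\omega$ for all $D\ge2$ \citep{mueller1982}. By tensorization, the implied Poincar\'e inequality and Herbst's argument \citep{bgl2014}, any function $g(U)$ that is $1$-Lipschitz in the Frobenius norm satisfies
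\[
\operatorname{Var}g\le2/D,\qquad\Prob\big(|g-\E g|>2t/\sqrt D\big)\le2\exp(-t^2).
\]
Let $\sigma_i(U)$ denote the singular values, and take
\[
g(U)=\Big(\sum_{i=1}^m\big(\sigma_i(U)-\sqrt{P/m}\big)^2\Big)^{1/2}=\sqrt{2P\,\Err(U)}.
\]
The identity uses $\sum_i\sigma_i^2=P$. The function is $1$-Lipschitz because the ordered vector of singular values is. Since $|\E g-(\E g^2)^{1/2}|\le(\operatorname{Var}g)^{1/2}$, with probability at least $1-2\exp(-t^2)$ we have
\[
\big|\sqrt{\Err(U)}-\sqrt{e(P,D)}\big|\le\frac{1+\sqrt2\,t}{\sqrt{mM}}.
\]
Divide by $\sqrt\psi\ge\sqrt{m/(18M)}$ and use $e(P,D)/\psi=1+O(1/m)$. This gives (a).

For any network, $\|C\|_*$ exceeds the nuclear norm of $C$ with one row deleted by an amount in $[0,1]$. Changing one row therefore changes $\|C\|_*$ by at most $1$. The bounded differences inequality gives
\[
\Prob\big(\|C\|_*>\E\|C\|_*+t\sqrt{P/2}\big)\le\exp(-t^2).
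\]
Since $\E\|C\|_*\le N$ by Theorem~\ref{thm:main}, part (b) follows. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

\subsection{The lower bound}

Let $h=\varepsilon^{1/M}$. By Theorem~\ref{thm:main}(b), $\Unif\lesssim h^M$ and $\Rec\lesssim h^M\le h^2$. Label each $x\in\Sph$ by $[x]=\lfloor2\sqrt D\,x/h\rfloor\in\mathbb Z^D$, rounding each coordinate down.

\paragraph{The label of $\hat\vc$ has high entropy.}
Let $j=\lceil h^{-2}\rceil\le2h^{-2}$. If $[x]=[y]$, then $\|x-y\|\le h/2$, so $(x^Ty)^{2j}\ge(1-h^2/8)^{2j}\ge1/2$. By \eqref{eq:lambda}, $\lambda_{j,n}\lesssim\lambda_{j,0}\,j^{M/2}n^{-M}$ for $1\le n\le j$. For an independent copy $\hat\vc'$ of $\hat\vc$, the expansion \eqref{eq:funk} therefore gives
\[
\Prob([\hat\vc]=[\hat\vc'])\le2\Big(\lambda_{j,0}+\sum_{n=1}^j\lambda_{j,n}a_n(\mu)\Big)\lesssim j^{-(D-1)/2}\big(1+j^{M/2}\,\Unif\big)\lesssim h^{D-1}.
\]
Shannon entropy is at least the negative logarithm of the collision probability. Hence $H([\hat\vc])\ge(D-1)\log(1/h)-\kappa_1$, where $\kappa_1$ depends only on $P$ and $D$.

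\paragraph{Nearby points have nearly the same label.}
We have $\E\|\vz^{(1)}-\vz^{(2)}\|^2\le4\,\Rec$. Exchangeability of the views gives $\E\,\hat\vc^T\vz^{(1)}\ge\E\|\vc\|\ge1-\Rec$, so also $\E\|\hat\vc-\vz^{(1)}\|^2\le2\,\Rec$.

For any random $x,y$ with $\E\|x-y\|^2\lesssim h^2$, the integer vector $\zeta=[x]-[y]$ has $\E\|\zeta\|^2\lesssim1$. By Gibbs' inequality,
\[
H([x]\mid[y])\le H(\zeta)\le\E\|\zeta\|^2+\log\sum_{v\in\mathbb Z^D}\exp(-\|v\|^2)\lesssim1.
\]
Finally, the data processing inequality gives
\[
I[\vz^{(1)};\vz^{(2)}]\ge H([\hat\vc])-H([\hat\vc]\mid[\vz^{(1)}])-H([\vz^{(1)}]\mid[\vz^{(2)}]).
\]
This proves (a).

\subsection{The matching construction}

We first approximate the nuclear norm locally by polynomials. For a matrix $X$ with $D$ columns, let $s(X)=\min_{\|v\|=1}\|Xv\|$. We read $r/0$ as $\infty$.

\begin{proposition}\label{prop:approx}
For every $P\times D$ matrix $X$ and every $r>0$, there is a polynomial $\Pi$ of degree at most $P$ in the entries of $V$ such that
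\[
\big|\|X+V\|_*-\Pi(V)\big|\lesssim r\min\{1,(r/s(X))^P\}\qquad\text{whenever }\|V\|_F\le r.
\]
\end{proposition}

\begin{proof}
Write $s=s(X)$. If $s<8r$, take the constant $\Pi=\|X\|_*$. Otherwise, for $u>0$ put
\[
R=(u^2I+X^TX)^{-1/2},\qquad\eta=r/\sqrt{u^2+s^2}\le1/8.
\]
In operator norm, $\|XR\|\le1$ and $\|VR\|\le\eta$. For complex $\zeta$ with $|\zeta|\le1/(4\eta)$, the matrix $Z(\zeta)=R(\zeta X^TV+\zeta V^TX+\zeta^2V^TV)R$ thus has norm at most $9/16$. So $g_u(\zeta)=\Tr\log(I+Z(\zeta))$ is holomorphic there and bounded by $D\log(16/7)\le D$.

The $i$-th Taylor coefficient of $g_u$ is a homogeneous polynomial of degree $i$ in $V$. By Cauchy's estimate, it is at most $D(4\eta)^i$ in absolute value. Let $\Pi_u(V)$ be the sum of the coefficients with $i\le P$. Then
\[
|g_u(1)-\Pi_u(V)|\le2D(4\eta)^{P+1},\qquad\int_0^\infty\eta^{P+1}du\lesssim r^{P+1}s^{-P}.
\]
By \eqref{eq:logdet}, $\|X+V\|_*-\|X\|_*=\frac1\pi\int_0^\infty g_u(1)\,du$, and this integral converges absolutely. Hence $\Pi_u(V)$ is integrable in $u$ for every $V$ in the ball. So are the coefficients of $\Pi_u$, which are linear combinations of finitely many such values. The polynomial $\Pi=\|X\|_*+\frac1\pi\int_0^\infty\Pi_u\,du$ has the required property.
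\end{proof}

We now choose an unbiased random quadrature rule independently in each small cell of the sphere, an idea due to Haber \citep{haber1969}.

\paragraph{The random measure.}
Fix $0<h\le1$. The Voronoi cells $E_a$ of a maximal $h$-separated set partition $\Sph$ into $\lesssim h^{-(D-1)}$ pieces. Each has diameter at most $2h$ and measure $\lesssim h^{D-1}$. Let $\omega_a$ be the restriction of $\omega$ to $E_a$. Let $\mathcal M_a$ be the set of nonnegative measures on the closure of $E_a$ that agree with $\omega_a$ on all polynomials of degree at most $P$. This set is convex, and it is compact and metrizable in the weak topology.

An extreme point of $\mathcal M_a$ is supported on at most $\ell=\binom{P+D}D$ points. Otherwise there would be $\ell+1$ disjoint sets of positive measure. Some nonzero combination $g$ of their indicators would then be orthogonal to all the polynomials above. Multiplying the measure by $1\pm\eta g$ for small $\eta$ would contradict extremality.

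Choquet's theorem \citep{phelps2001} states that each point of a compact convex metrizable subset of a locally convex space is the barycenter of a probability measure on its extreme points. So there is a random $\mu_a\in\mathcal M_a$ with at most $\ell$ atoms and $\E\mu_a=\omega_a$. Choose the $\mu_a$ independently. Then $\mu=\sum_a\mu_a$ is a probability measure with $\lesssim h^{-(D-1)}$ atoms.

\paragraph{Its expected excess loss.}
Expand
\[
F(\omega)-\E F(\mu)=\sum_{a_1,\dots,a_P}\E\int\|X\|_*\;d\Big(\bigotimes_p\omega_{a_p}-\bigotimes_p\mu_{a_p}\Big)(X).
\]
If the indices $a_p$ are distinct, the term vanishes by independence.

In every term, the two product measures agree on polynomials of degree at most $P$. Apply Proposition~\ref{prop:approx} with $r=2\sqrt P\,h$ at a point $X$ of the product cell, and average over $X$. The absolute value of the term is then
\[
\lesssim h\int\min\{1,(h/s(X))^P\}\;d\Big(\bigotimes_p\omega_{a_p}\Big)(X).
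\]
Summing over the tuples with a repeated index and using symmetry,
\[
F(\omega)-\E F(\mu)\lesssim h\,\E\Big[\mathbf 1\{\text{rows 1 and 2 of $U$ share a cell}\}\,\min\{1,(h/s(U))^P\}\Big].
\]
Let $U'$ be $U$ without its first row, so that $s(U)\ge s(U')$. Given $U'$, the indicator has expectation $\lesssim h^{D-1}$.

If $s(U')\le s$, then some column of $U'$ lies within $\sqrt D\,s$ of the span of the others. Proposition~\ref{prop:smallball} with $n=P-1$ and $l=D-1$ gives $\Prob(s(U')\le s)\lesssim s^q$, where $q=M-D<P$. Therefore
\[
\E\min\{1,(h/s(U'))^P\}\le\int_0^1\Prob\big(s(U')\le hy^{-1/P}\big)\,dy\lesssim h^q\int_0^1y^{-q/P}dy\lesssim h^q.
\]
Altogether, $F(\omega)-\E F(\mu)\lesssim h^{1+(D-1)+q}=h^M$, and some realization of $\mu$ obeys the same bound.

Take $h$ to be $\varepsilon^{1/M}$ times a sufficiently small constant depending on $P$ and $D$. This gives the measure required in (b). Under perfect reconstruction, the mutual information between views equals the entropy of this measure, which is at most the logarithm of its number of atoms. \qed

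\end{document}
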